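\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CG}{\mathcal C_{\mathrm G}}
\newcommand{\Rin}{\mathcal R_{\mathrm{in}}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{Gaussian Multiaccess Channels with State Known to One Encoder and Degraded Message Sets: The Capacity Region for $P_2\ge N$, $P_1P_2\ge 10N^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian multiaccess channel with an additive Gaussian state that one encoder knows non-causally. Both encoders send a common message, and the uninformed encoder also sends an individual message. Let $P_1$, $P_2$ and $N$ be the powers of the uninformed encoder, the informed encoder and the noise. We determine the entire capacity region, for every state power, whenever $P_2\ge N$ and $P_1P_2\ge10N^2$. It equals the inner bound of Zaidi, Kotagiri, Laneman and Vandendorpe. The converse rests on a new outer bound, which is valid for all powers. The condition on $P_1P_2$ cannot be dropped: the statement becomes false if $10$ is replaced by any constant below $1/2$.
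\end{abstract}

\section{Introduction}\label{secI}

Two encoders share a Gaussian multiaccess channel (MAC) that is disturbed by an additive Gaussian state of power $Q$. One of them, with power $P_2$, sees the state sequence in advance. The other, with power $P_1$, does not, and neither does the decoder. The message sets are degraded: a common message is known to both encoders, and an individual message is known only to the uninformed one. Our subject is the capacity region of this channel.

For a single user, Gel'fand and Pinsker \cite{GP80} find the capacity with non-causal state information, and Costa \cite{C83} shows that dirty paper coding (DPC) removes a Gaussian state at no cost. Kotagiri and Laneman \cite{KL08} apply a generalized DPC to the MAC with one informed encoder. Somekh-Baruch, Shamai and Verd\'u \cite{SSV08} find the capacity region when the individual message belongs to the \emph{informed} encoder. The present model is due to Zaidi, Kotagiri, Laneman and Vandendorpe \cite{ZKLV09}. Their inner and outer bounds give the whole region in the double limit of strong state and high signal-to-noise ratio (SNR). The case without a common message, called the helper problem, is solved for certain ranges of powers in \cite{PZEK11,SDLKS16}.

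The closest earlier work is that of Yang, Liang, Shamai and Poor \cite{YLSP18}. They tighten the outer bound of \cite{ZKLV09}. When the individual message can be sent at its interference-free rate, they also find the corresponding corner point. Their bounds meet the inner bound of \cite{ZKLV09} on parts of the boundary, but a gap remains in both of their numerical examples for this model. They note that it is not known whether Gaussian inputs are optimal even within the single-letter inner bound.

In this paper, we prove that the Gaussian inner bound of \cite{ZKLV09} is the capacity region, for every $Q$, provided that
\begin{equation}\label{cond}
P_2\ge N\qquad\text{and}\qquad P_1P_2\ge10N^2 .
\end{equation}
The result covers the whole boundary, including the part where the individual rate is small and the encoders transmit coherently. It allows $P_1/N$ to be arbitrarily small when $P_2$ is large enough. It also settles the two examples of \cite[Sec.~III-B]{YLSP18}, which in our notation are $(P_1,P_2,Q)/N=(2.5,4,5)$ and $(5,2,12)$.

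The converse follows the entropy power of the interference seen by the individual message, as a function of the amount of added Gaussian noise. This function is concave by Costa's inequality \cite{C85}, and the coding scheme corresponds to an affine function. We derive two constraints on it and show that, under \eqref{cond}, they leave no gain from curvature. The first constraint uses a genie whose noise is correlated with the channel noise, a device known from interference channels \cite{AV09}. It is a reverse entropy power inequality involving Fisher information; see \cite{Co18} for an earlier inequality of that kind. The second is an integrated form of the dimensional evolution variational inequality for the heat flow \cite{EKS15}. Costa's inequality and optimal transport are already used for this channel in \cite{YLSP18}, following Polyanskiy and Wu \cite{PW16}.

We also treat some special cases, and show that the product condition in \eqref{cond} is of the right order. Outside \eqref{cond} we determine only part of the region. The discrete memoryless model of \cite{ZKLV09} is not considered.

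\section{Problem Setup}\label{secII}

The channel output at time $i$ is
\[
Y_i=X_{1,i}+X_{2,i}+S_i+Z_i .
\]
The sequences $S^n$ and $Z^n$ are i.i.d.\ $\mathcal N(0,Q)$ and $\mathcal N(0,N)$. The common message $W_c$ and the individual message $W_1$ are uniform, with rates $R_c$ and $R_1$, and $W_c,W_1,S^n,Z^n$ are independent. The uninformed encoder sends $X_1^n(W_c,W_1)$ and the informed encoder sends $X_2^n(W_c,S^n)$, subject to $\|X_k^n\|^2\le nP_k$. The decoder estimates both messages from $Y^n$. The capacity region $\CG$ is the closure of the set of pairs $(R_c,R_1)$ for which the average probability of error can be made to vanish as $n\to\infty$.

All four powers are positive. We rescale so that $N=1$, use natural logarithms, and omit the superscript $n$. A \emph{power split} is a pair $(y,c)$ with $y\ge0$ and $y^2+c^2\le P_2$. For a power split and $p\in[0,P_1]$, put
\begin{gather*}
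P=P_2-y^2-c^2,\qquad m=\sqrt Q-c,\qquad v=m^2+P,\\
B_0(p)=v+p+1,\qquad B(p)=B_0(p)+\big(\sqrt{P_1-p}+y\big)^2 .
\end{gather*}
In the coding scheme, the informed encoder spends $y^2$ on coherent transmission, $c^2$ on cancelling the state and $P$ on DPC. The individual message has power $p$.

\section{The Gaussian MAC}\label{secIII}

\subsection{Inner Bound on the Capacity Region}

\begin{definition}
For a power split with $P>0$ and for $\alpha\in\mathbb R$, let
\[
\Lambda=\frac{P}{P+\alpha^2m^2},\qquad K=\Lambda(1-\alpha)^2m^2 .
\]
Let $\Rin$ be the closure of the set of non-negative pairs $(R_c,R_1)$ satisfying
\begin{equation}\label{inner}
e^{2R_1}\le1+\frac p{1+K},\qquad
e^{2R_1}\le\frac{\Lambda B_0(p)}{1+K},\qquad
e^{2(R_c+R_1)}\le\frac{\Lambda B(p)}{1+K}
\end{equation}
for some $p\in[0,P_1]$, some power split with $c\ge0$ and $P>0$, and some $\alpha$ such that
\begin{equation}\label{side}
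\Lambda(v+1)\ge1+K .
\end{equation}
\end{definition}

The following is \cite[Theorem 3]{ZKLV09}, whose parameters are related to ours by $p=\theta P_1$, $P=\xi P_2$ and $c=-\rho\sqrt{P_2}$.

\begin{theorem}[\cite{ZKLV09}]\label{thmIn}
$\Rin\subseteq\CG$.
\end{theorem}

\begin{remark}\label{remSign}
Allowing $c<0$ does not enlarge $\Rin$. For fixed $P$ and $\alpha$, the number $K$ is non-decreasing in $m^2$. For $u\ge0$,
\[
\frac{\Lambda(v+1+u)}{1+K}=\frac{P(P+1+u+m^2)}{P+m^2[\alpha^2+P(1-\alpha)^2]}
\]
is non-increasing in $m^2$, because $\alpha^2+P(1-\alpha)^2\ge P/(P+1)$. Hence, if $c<0$, replacing $(y,c)$ by $(\sqrt{y^2+c^2},0)$ preserves \eqref{inner} and \eqref{side}.
\end{remark}

\subsection{Outer Bound on the Capacity Region}

The next theorem holds for all powers.

\begin{theorem}\label{thmOut}
$\CG$ is contained in the closure of the set of non-negative pairs $(R_c,R_1)$ with the following property. Put $\gamma=e^{2R_1}-1$. There are $p\in[0,P_1]$, a power split with $m\ge0$, and a smooth concave function $H$ on $(0,\infty)$ with $H(x)\ge x$, such that
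\begin{equation}\label{O1}
\gamma\le p,\qquad 1+\gamma\le\frac{B_0(p)}{H(1)},\qquad e^{2(R_c+R_1)}\le\frac{B(p)}{H(1)},
\end{equation}
\begin{equation}\label{O2}
(1+\gamma)H(s)\le\Big(1+\frac{p}{(\sqrt{1-s}+\sqrt{\tau-s})^2}\Big)H(\tau)-(\tau-s)H'(\tau)
\quad\text{for }0<s<\min\{1,\tau\},
\end{equation}
\begin{equation}\label{O3}
\frac12\int_0^xH(u)^{-1/2}\,du\le\sqrt{v+x}-m\quad\text{for }x>0 .
\end{equation}
\end{theorem}

\begin{remark}
If $H(x)=(K+x)/\Lambda$, then \eqref{O2} with $(1-s)(\tau-s)=(K+s)^2$ reads $\gamma\le p/(1+K)$. Together with \eqref{O1}, this gives the three inequalities in \eqref{inner}.
\end{remark}

\textbf{Proof:} Fix a code of length $n$. Let $\bar X_k=\E[X_k|W_c]$ and
\[
X=X_1-\bar X_1,\qquad V=X_2-\bar X_2+S .
\]
Given $W_c$, the vectors $X$ and $V$ are independent and centered. Define
\[
p=\frac{\E\|X\|^2}{n},\qquad y^2=\frac{\E\|\bar X_2\|^2}{n},\qquad
\tilde c=-\frac{\E\langle X_2,S\rangle}{n\sqrt Q},\qquad m=|\sqrt Q-\tilde c|,\qquad c=\sqrt Q-m .
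\]
Then $\E\|\bar X_1\|^2\le n(P_1-p)$, and the Cauchy--Schwarz inequality gives $c^2\le\tilde c^2\le P_2-y^2$. Also
\begin{equation}\label{mom}
\frac{|\E\langle V,S\rangle|}{n\sqrt Q}=m,\qquad \frac{\E\|V\|^2}{n}\le P_2-y^2-\tilde c^2+m^2\le v .
\end{equation}
Let $V_x=V+\sqrt xZ$, and let
\[
H(x)=\frac1{2\pi e}\exp\Big(\frac2n\,h(V_x|W_c)\Big)\ge x .
\]
Define $H_w$ in the same way, conditioning on $W_c=w$. Each $H_w$ is smooth, and it is concave by Costa's theorem that entropy power is concave in the variance of added white Gaussian noise \cite{C85}. The function $H$ is the geometric mean of the $H_w$, so it is also smooth and concave.

By Fano's inequality, it suffices to consider pairs with $nR_1\le I(W_1;Y|W_c)$ and $n(R_c+R_1)\le I(W_c,W_1;Y)$.

\emph{Proof of \eqref{O1}.} Revealing $V$ to the decoder gives $\gamma\le p$. The other two bounds follow from $h(Y|W_c,W_1)=h(V_1|W_c)$ and the Gaussian maximum entropy bound, since $\E\|Y-\E[Y|W_c]\|^2\le nB_0(p)$ and $\E\|Y\|^2\le nB(p)$.

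\emph{Proof of \eqref{O2}.} Let $a=\sqrt{1-s}$ and $b=\sqrt{\tau-s}$. Write $Z=\sqrt sZ'+aZ''$ with independent standard Gaussian vectors $Z',Z''$, and put
\[
U=V+\sqrt sZ'-bZ'' .
\]
Given $W_c$, the vector $U$ is distributed as $V_\tau$. Since $W_1$ is independent of $(U,W_c)$,
\begin{equation}\label{genie}
nR_1\le I(W_1;Y|U,W_c)=h\big(X+(a+b)Z''\,\big|\,U,W_c\big)-h(V+Z|U,W_c).
\end{equation}
The linear map $(V+\sqrt sZ',Z'')\mapsto(V+Z,U)$ has determinant of modulus $(a+b)^n$. Hence
\[
h(V+Z|U,W_c)=\frac n2\log\frac{2\pi e\,(a+b)^2H(s)}{H(\tau)} .
\]
Next, $\E[Z''|U,W_c]$ is $b$ times the score of $U$ given $W_c$. By de Bruijn's identity, this score has second moment $nH'(\tau)/H(\tau)$. Subtracting the conditional mean and applying the maximum entropy bound gives
\[
h\big(X+(a+b)Z''\,\big|\,U,W_c\big)\le\frac n2\log\Big(2\pi e\Big[p+(a+b)^2\Big(1-\frac{b^2H'(\tau)}{H(\tau)}\Big)\Big]\Big).
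\]
Substitution in \eqref{genie} yields \eqref{O2}.

\emph{Proof of \eqref{O3}.} We give a direct proof of the case of \cite{EKS15} that is needed. Condition on $W_c=w$. Let $G$ be a standard Gaussian vector with density $p_G$, and let $nC(u)$ be the maximum of $\E\langle V_u,G\rangle$ over all couplings. For $u>0$, the vector $V_u$ has a positive density $p_u$, continuous in $u$. By the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{V03}, there is a convex $\psi:\mathbb R^n\to\mathbb R$ such that $\nabla\psi(V_u)$ is standard Gaussian and
\[
nC(u)=\E\psi(V_u)+\E\psi^*(G),\qquad p_u=p_G(\nabla\psi)\det\nabla^2\psi\quad\text{a.e.}
\]
Here $\psi^*$ is the Legendre transform, $\nabla^2\psi$ is the Alexandrov Hessian, and both expectations are finite. For $0<\epsilon\le u$, Young's inequality gives $nC(u-\epsilon)\le\E\psi(V_{u-\epsilon})+\E\psi^*(G)$. By Jensen's inequality, $C$ is therefore non-decreasing. Moreover, for $\epsilon<u$,
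\[
n[C(u)-C(u-\epsilon)]\ge\int p_{u-\epsilon}(\xi)\,\E\big[\psi(\xi+\sqrt\epsilon Z)-\psi(\xi)-\sqrt\epsilon\langle\nabla\psi(\xi),Z\rangle\big]\,d\xi .
\]
The bracket inside the expectation is non-negative. Divide by $\epsilon$ and apply Fatou's lemma, then the arithmetic--geometric mean and Jensen inequalities. Wherever $C'(u)$ exists, we get
\[
2C'(u)\ge\frac1n\E\operatorname{tr}\nabla^2\psi(V_u)\ge\exp\Big(\frac1n\E\log\det\nabla^2\psi(V_u)\Big)=H_w(u)^{-1/2}.
\]
Since $C$ is monotone, $\frac12\int_0^xH_w^{-1/2}\le C(x)-C(0)$.

Now average over $w$. By \eqref{mom} and the Cauchy--Schwarz inequality, the average of $C(x)$ is at most $\sqrt{v+x}$. The couplings $G=\pm S/\sqrt Q$ show that the average of $C(0)$ is at least $m$. The average of $H_w^{-1/2}$ is at least its geometric mean $H^{-1/2}$. This proves \eqref{O3}.\eop

\subsection{Capacity Region}

Our main result is that the two bounds coincide under \eqref{cond}.

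\begin{theorem}\label{thmMain}
If $P_2\ge N$ and $P_1P_2\ge10N^2$, then $\CG=\Rin$ for every $Q>0$.
\end{theorem}

The proof compares a point of the outer bound with a family of schemes indexed by $t\in[0,1]$. We take $\alpha=P/(P+t)$, so that $t=1$ is Costa's choice. For a power split with $m>0$ and $P+t>0$, put
\[
A=\frac{P+t}m,\qquad D=P+A^2,\qquad x=D+2t .
\]
Direct substitution gives
\begin{equation}\label{ident}
\Lambda=\frac{A^2}D,\qquad K=\frac{t^2}D,\qquad A=\sqrt{v+x}-m,\qquad \Lambda(v+x)=K+x .
\end{equation}
If $P=0$, the first two formulas serve as definitions. The last one shows that $\Lambda(v+1)-(1+K)=(1-\Lambda)(x-1)$. Thus \eqref{side} holds whenever $x\ge1$.

We need two lemmas. The first reduces the problem to power splits with $D\ge P_2$.

\begin{lemma}\label{lemSplit}
Fix a power split $(y^\circ,c^\circ)$ with $m^\circ>0$, and mark its associated quantities by a circle. There are power splits $(y,c)$, depending continuously on $t\in[0,1]$, with $m>0$, $P+t>0$ and $D\ge P_2$, such that for all $p\in[0,P_1]$
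\begin{equation}\label{split}
\big(\sqrt{v^\circ+x}-m^\circ\big)^2B_0^\circ(p)\le A^2B_0(p),\qquad
\big(\sqrt{v^\circ+x}-m^\circ\big)^2B^\circ(p)\le A^2B(p).
\end{equation}
\end{lemma}

\textbf{Proof:} Consider $(y,c)=\lambda(y^\circ,c^\circ)$ for $\lambda\in[0,1]$, and let $\varrho=\sqrt{y^2+c^2}$. All these splits have $m>0$. The inequality $P+t\ge m\varrho$ is equivalent to
\[
P_2+t\ge\lambda\varrho^\circ\sqrt Q+\lambda^2\varrho^\circ(\varrho^\circ-c^\circ).
\]
The right side vanishes at $\lambda=0$, and it is strictly increasing unless $\varrho^\circ=0$. So the largest $\lambda_t\in[0,1]$ satisfying the inequality is continuous in $t$. We choose the corresponding split. It has $P+t>0$ and $A\ge\varrho$, hence $D\ge P_2$.

If $\lambda_t=1$, then \eqref{split} holds with equality by \eqref{ident}. Otherwise $A=\varrho$ and $x=P_2+2t$. Keep this $x$ fixed, let $\lambda$ vary in $[\lambda_t,1]$, and now write $A=\sqrt{v+x}-m>0$. On this interval $P+t\le m\varrho$, which is equivalent to $A\le\varrho$.

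Let $F=B(p)$ and $k=\sqrt{P_1-p}+y$, or else $F=B_0(p)$ and $k=0$. In both cases $F\ge k^2+m^2$ and
\begin{equation}\label{deriv}
-\frac\lambda2\frac d{d\lambda}\log(A^2F)=\frac{\varrho^2/A-c}{m+A}+\frac{\varrho^2+mc-ky}{F}.
\end{equation}
It suffices to show that this is non-negative. The first term is at least $(\varrho-c)/(m+\varrho)\ge0$. Since $y^2=(\varrho-c)(\varrho+c)$, we have
\[
(m+\varrho)ky\le(\varrho-c)k^2+\tfrac14(\varrho+c)(m+\varrho)^2 .
\]
Therefore
\[
(\varrho-c)(k^2+m^2)+(m+\varrho)(\varrho^2+mc-ky)\ge\varrho(m^2+\varrho^2)-\tfrac14(\varrho+c)(m-\varrho)^2\ge0 .
\]
Dividing by $(m+\varrho)F$ shows that \eqref{deriv} is non-negative.\eop

The second lemma concerns concave functions of one variable. For $D>0$ and $t\in(0,1]$, let $K=t^2/D$, $x=D+2t$ and
\begin{equation}\label{gT}
g=\frac{K+x}{1+K}=\frac{(D+t)^2}{D+t^2}=1+D-\frac{(1-t)^2}{1+K},\qquad T=\frac{1+K}K,\qquad \sigma=\frac{1-t}{t+K}.
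\end{equation}
Note that $D+t^2\le g\le1+D\le T$. For a function $f$ on $(0,T)$, define the weighted mean
\[
\bar f=\frac1\omega\int_{1/g}^Tf(z)\,\frac{dz}{2z^{3/2}},\qquad
\omega=\int_{1/g}^T\frac{dz}{2z^{3/2}}=\sqrt{\frac D{1+K}} .
\]
The weighted mean of $z$ itself is $\sqrt{T/g}=1+\sigma$. Finally, let
\[
\vartheta(q)=\frac{2/3}{10-q+\sqrt{11(10-q)}},\qquad 0\le q<10 .
\]

\begin{lemma}\label{lemKey}
Let $f$ be smooth, positive and concave on $(0,T)$, with $f(1)=1$. If $t=1$, then $\bar f\le1$. For general $t$, suppose that for some $\gamma>0$ and $\eta\ge0$
\begin{equation}\label{delay}
\Delta f(z)+\frac{\Delta f(z)-f'(z)}\gamma\le-\eta f(z),\qquad 0<z<T-1,
\end{equation}
where $\Delta f(z)=f(z+1)-f(z)$. Put $q=\gamma(D+t^2)$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $g\ge3$ and $\gamma g\ge9/2$;
\item[(b)] $D\ge1$ and $g\ge1+\gamma$, and either $q\ge10$ or $\sigma\le q\vartheta(q)$.
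\end{itemize}
Then $\bar f\le1-\frac34\eta\sigma$.
\end{lemma}

Lemma \ref{lemKey} is proved in Section \ref{secKey}.

\medskip
\textbf{Proof of Theorem \ref{thmMain}:} Let $(R_c,R_1)$ satisfy \eqref{O1}--\eqref{O3} with $p$, $H$ and a power split $(y^\circ,c^\circ)$. We must show that it lies in the closed set $\Rin$. Decreasing $R_1$ preserves these conditions. So we may assume that either $\gamma=0$ or the first two inequalities in \eqref{O1} are strict.

If $m^\circ=0$, take $\alpha=0$ and the splits $\lambda(y^\circ,c^\circ)$ with $\lambda\uparrow1$. Then $\Lambda=1$, $K\to0$ and \eqref{side} holds, so the claim follows from \eqref{O1} and $H(1)\ge1$. From now on $m^\circ>0$, and $A,D,x,\Lambda,K,B_0,B$ refer to the split that Lemma \ref{lemSplit} assigns to $t$. By Remark \ref{remSign}, the sign of $c$ does not matter.

\emph{Step 1: change of variable.} For $t\in(0,1]$, let
\[
u(z)=\frac{1+K}z-K,\qquad f(z)=\frac{zH(u(z))}{H(1)},\qquad 0<z<T .
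\]
Then $f>0$, $f(1)=1$ and $f''(z)=(1+K)^2z^{-3}H''(u(z))/H(1)\le0$. Since $u(T)=0$ and $u(1/g)=x$, Jensen's inequality gives
\[
\frac12\int_0^xH(u)^{-1/2}du=\frac{1+K}{\sqrt{H(1)}}\int_{1/g}^Tf(z)^{-1/2}\frac{dz}{2z^{3/2}}\ge\sqrt{\frac{D(1+K)}{H(1)\bar f}} .
\]
We combine this with \eqref{O3}, \eqref{split} and $\Lambda=A^2/D$ to get
\begin{equation}\label{compare}
\frac{B_0^\circ(p)}{H(1)}\le\bar f\,\frac{\Lambda B_0(p)}{1+K},\qquad
\frac{B^\circ(p)}{H(1)}\le\bar f\,\frac{\Lambda B(p)}{1+K}.
\end{equation}
For $0<z<T-1$, take $\tau=u(z)$ and $s=u(z+1)$ in \eqref{O2}. Here
\[
\tau-s=\frac{1+K}{z(z+1)},\qquad \big(\sqrt{1-s}+\sqrt{\tau-s}\big)^2=\frac{(1+K)(z+1)}z,\qquad
H(1)f'(z)=H(\tau)-\frac{1+K}zH'(\tau).
\]
Thus \eqref{O2} becomes
\[
(1+\gamma)f(z+1)\le\Big(1+\frac p{1+K}\Big)f(z)+f'(z).
\]
Let $p_t=\gamma(1+K)$, the individual power that the first inequality of \eqref{inner} requires. If $\gamma>0$, the last display is \eqref{delay} with $\eta=1-p/p_t$.

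\emph{Step 2: the case $p_1\le p$.} Take $t=1$. Then $\bar f\le1$, so \eqref{O1} and \eqref{compare} give \eqref{inner}. Condition \eqref{side} holds because $x=D+2$. If $P=0$, we scale the split by factors increasing to $1$, keep $t=1$, and pass to the limit. Hence the pair lies in $\Rin$.

In the remaining case, $0<\gamma=p_0<p<p_1$. Let $t_0\in(0,1)$ be the largest $t$ with $p_t=p$. Then $p_t\ge p$ and $\eta\ge0$ on $[t_0,1]$. On this interval,
\begin{equation}\label{boot}
\bar f\le1\quad\Longrightarrow\quad g>1+\gamma,\quad x>1,\quad P>0 .
\end{equation}
Indeed, \eqref{compare} and the strict second inequality in \eqref{O1} give $K+1+p_t<\Lambda(v+1+p_t)$. Subtracting $K+x=\Lambda(v+x)$ yields $(1-\Lambda)(x-1-p_t)>0$. So $\Lambda<1$ and $x>1+p_t$, which proves \eqref{boot}.

\emph{Step 3: choice of $t$.} Raising the individual power from $p$ to $p_t$ costs some coherent gain. We choose $t$ so that the term $\frac34\eta\sigma$ in Lemma \ref{lemKey} covers this cost. Let $w_t=\sqrt{(P_1-p_t)_+}$ and consider
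\begin{equation}\label{stop}
\sigma\,w_t\big(w_t+\sqrt{1+P_1}\big)\le\tfrac23\,p_t .
\end{equation}
Both sides are continuous in $t$, and \eqref{stop} holds at $t=1$. Let $t_1$ be the smallest point of $[t_0,1]$ such that \eqref{stop} holds on all of $[t_1,1]$.

Let $t\in[t_1,1]$. By Lemma \ref{lemSplit} and \eqref{cond}, we have $D\ge1$ and $DP_1\ge10$. Also $q=Dp_t$. If $q<10$, then $Dw_t^2\ge10-q$ and $D(1+P_1)\ge11$, so \eqref{stop} implies $\sigma\le q\vartheta(q)$. Hence, whenever $g\ge1+\gamma$, Lemma \ref{lemKey}(b) applies, and \eqref{boot} gives $g>1+\gamma$.

The continuous function $g$ therefore never equals $1+\gamma$ on $[t_1,1]$. It exceeds $1+\gamma$ at $t=1$ by \eqref{boot}, so it does so on the whole interval. In particular, at $t=t_1$,
\begin{equation}\label{final}
\bar f\le1-\tfrac34\eta\sigma,\qquad x>1,\qquad P>0 .
\end{equation}

\emph{Step 4: conclusion.} Fix $t=t_1$. If $t_1=t_0$, then $p_t=p$, and \eqref{O1}, \eqref{compare} and \eqref{final} give \eqref{inner} and \eqref{side}.

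If $t_1>t_0$, then \eqref{stop} holds with equality. Thus $w_t>0$, so $p_t<P_1$, and
\[
\tfrac34\eta\sigma=\delta:=\frac{p_t-p}{2w_t(w_t+\sqrt{1+P_1})}.
\]
From $B(p)=v+1+P_1+y^2+2y\sqrt{P_1-p}$ we obtain
\[
B(p)-B(p_t)\le\frac{y(p_t-p)}{w_t},\qquad B(p_t)\ge2y\big(w_t+\sqrt{1+P_1}\big).
\]
Hence $B(p)\le(1+\delta)B(p_t)$. Since $\bar f\le1-\delta$, it follows that $\bar fB(p)\le B(p_t)$. Also $\bar fB_0(p)\le B_0(p_t)$. By \eqref{O1} and \eqref{compare}, the pair satisfies \eqref{inner} with $p_t$ in place of $p$. Condition \eqref{side} holds because $x>1$.\eop

\subsection{Proof of Lemma \ref{lemKey}}\label{secKey}

If $t=1$, the weighted mean of $z$ is $1$, and Jensen's inequality gives $\bar f\le1$. Let $t<1$. Under either hypothesis, $D\ge1$ and $g>1$. We average \eqref{delay} against a probability measure $\nu$ with compact support in $[1/g,T-1)$.

\emph{Reduction to a condition on $\nu$.} Put
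\[
\phi=\omega\sigma=\Big(\sqrt T+\frac1{\sqrt T}\Big)-\Big(\sqrt g+\frac1{\sqrt g}\Big)>0,
\]
and consider the linear functionals
\[
\mathcal L(f)=\omega\big(\bar f-f(1)\big),\qquad
\mathcal G(f)=\phi\int\Big(\Delta f+\frac{\Delta f-f'}\gamma\Big)d\nu .
\]
Both vanish on constants, and both equal $\phi$ on $f(z)=z$. For $u\in[1/g,T]$, let $\Phi(u)$ and $\Gamma(u)$ be their values on $z\mapsto(z-u)_+$. Integration, with $\sqrt{gT}=1+D/t$, gives
\begin{equation}\label{Phi}
\Phi(u)=\begin{cases}
\phi+\dfrac{(\sqrt{gu}-1)^2}{\sqrt g},&u\le1,\\[3mm]
\dfrac{(\sqrt T-\sqrt u)^2}{\sqrt T}=\phi\Big(1-\dfrac{t(u-1)}D\Big)+\dfrac{(\sqrt g-\sqrt u)^2}{\sqrt g},&u\ge1 .
\end{cases}
\end{equation}
Also $\Gamma(u)=\phi\,[\,b(u)+a(u)/\gamma\,]$, where
\[
a(u)=\int_{z\le u}(z+1-u)_+\,d\nu(z),\qquad b(u)=\int\min\{1,(z+1-u)_+\}\,d\nu(z).
\]
It suffices to find $\nu$ such that
\begin{equation}\label{cert}
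\Gamma\le\Phi\ \text{ on }[1/g,T],\qquad \int\min\Big\{z,\frac{T-z}{T-1}\Big\}\,d\nu\ge\frac34 .
\end{equation}
Indeed, Taylor's formula at $1/g$ then gives $\mathcal L(f)-\mathcal G(f)=\int(\Phi-\Gamma)f''\,du\le0$. Positivity and concavity give $f(z)\ge\min\{z,(T-z)/(T-1)\}$. By \eqref{delay}, we conclude that $\omega(\bar f-1)\le\mathcal G(f)\le-\frac34\eta\omega\sigma$.

\emph{Three discrete choices.} Put $\mu=\phi\sqrt g/\gamma$. Note that $0\le a\le b\le1$ and $\Phi\ge0$. By \eqref{Phi}, we have $\Gamma\le\Phi$ if
\begin{align*}
&\mu a(u)\le(\sqrt{gu}-1)^2&&\text{for }1/g\le u<1,\\
&\mu a(u)\le(\sqrt g-\sqrt u)^2\ \text{ and }\ b(u)\le1-\frac{u-1}D&&\text{for }u\ge1\text{ with }b(u)>0 .
\end{align*}
We use the identity
\begin{equation}\label{sq}
(\sqrt g-\sqrt u)^2-\Big(\frac gk-1\Big)(k-u)=\Big(\sqrt{gu/k}-\sqrt k\Big)^2\ge0,\qquad k>0 .
\end{equation}
Each of the following conditions yields \eqref{cert}.

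\begin{itemize}
\item[(I)] $\mu\le g/2-1$. Take the point mass at $1$, noting that $T\ge g>2$. Then $a=0$ for $u<1$, and $a=b=2-u$ on $[1,2]$. Apply \eqref{sq} with $k=2$.

\item[(II)] $g\ge1.6+4.8\mu$ and $g\ge\frac{11}6(1+\mu)$. Take the point mass at $5/6$. The first condition gives $(1+\sqrt\mu)^2\le\frac43+4\mu\le\frac56g$, which settles $u\in[5/6,1)$. On $[1,11/6]$ we have $a=b=11/6-u$. Apply \eqref{sq} with $k=11/6$.

\item[(III)] $g\ge4$ and $\mu\le0.052g^2$. Take $\nu$ uniform on $\{1,\dots,L\}$, where $L=\lfloor g/4\rfloor$. Then $g/8\le L\le\min\{D,T/4\}$. The bound $L\le T/4$ gives the second part of \eqref{cert}. For $u\in[j,j+1)$ with $1\le j\le L$, we have $b=1-(u-1)/L$ and $a=(j+1-u)/L$. Since $\sqrt j(\sqrt g-\sqrt j)\ge1$, the tangent at $j$ to the convex function $(\sqrt g-\sqrt u)^2$ shows that
\[
(\sqrt g-\sqrt u)^2\ge(\sqrt g-\sqrt j)^2(j+1-u)\ge L(\sqrt g-\sqrt L)^2a(u).
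\]
Finally, $L(\sqrt g-\sqrt L)^2\ge(8^{-1/2}-8^{-1})^2g^2>0.052g^2$.
\end{itemize}

\emph{Hypothesis (a).} Let $r=\frac12(\sqrt g+1/\sqrt g)$. Since $g\ge3$,
\begin{equation}\label{rg}
\frac{\sqrt g}{r\gamma}\le\frac{4g^2}{9(1+g)}\le g-2,\qquad 1+\frac g9\le r^2 .
\end{equation}
If $r\phi<1/2$, then $\mu\le g/2-1$ and (I) applies.

Otherwise, take $\nu$ uniform on $[1/2,z_1]$, where $z_1=\frac12+r\phi\ge1$. Thus $\phi\,d\nu=dz/r$. We have $r\phi=r(\sqrt T+1/\sqrt T-2r)\le(T+2+1/T)/8$ and $T\ge3$. Therefore
\[
z_1+1\le\tfrac{13}{18}T,\qquad z_1\le\tfrac12(T+1).
\]
The first bound shows that the support is admissible. The integrand in \eqref{cert} has mean $3/4$ on $[1/2,1]$, and mean at least $3/4$ on $[1,z_1]$ by the second bound. Since $\Gamma$ is non-increasing in $\gamma$, it remains to check $\Gamma\le\Phi$ for $\gamma=9/(2g)\le3/2$.

For $u\le1$, \eqref{rg} gives $\Gamma(u)\le\phi+(g-2)(u-\frac12)_+/\sqrt g$. This is at most $\Phi(u)$, because
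\[
(\sqrt{gu}-1)^2-(g-2)\big(u-\tfrac12\big)=\big(\sqrt{2u}-\sqrt{g/2}\big)^2 .
\]
For $u\ge1$, define
\[
\ell(u)=\frac1r\Big(z_1-u+\frac12+\frac1{2\gamma}\Big)=\phi+\frac{1+g/9-u}r .
\]
By \eqref{rg}, $\ell(u)\le\phi+r-u/r\le\phi+2r-2\sqrt u\le\Phi(u)$. On $[1,z_1]$ we have $\phi a\le1/(2r)$ and $\phi b\le(z_1-u+\frac12)/r$, so $\Gamma\le\ell$. For $u=z_1+w$ with $w\in[0,1]$,
\[
\Gamma(u)\le\Big(1+\frac1\gamma\Big)\frac{(1-w)^2}{2r}.
\]
This is at most $\ell(u)$ if $w\le2/(1+\gamma)$. If $w>2/(1+\gamma)$, then $\gamma>1$ and $w>4/5$, so
\[
\Gamma(u)\le\frac1{25r}<0.035<\sqrt3\Big(1-\sqrt{13/18}\Big)^2\le\Phi(u).
\]
For $u>z_1+1$ we have $\Gamma(u)=0$. This proves \eqref{cert}.

\emph{Hypothesis (b).} We may assume that (a) fails. Since $q\le\gamma g\le g(g-1)$, it follows that
\[
q\le6,\qquad q\le D(D+1),\qquad\text{and}\qquad q\le9/2\ \text{ if }g\ge3 .
\]
In particular, $\sigma\le q\vartheta(q)$. Using $\omega\sqrt g=(D+t)/(1+K)$ and $q=\gamma D(1+K)$, we obtain
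\[
\mu=\frac{D(D+t)\sigma}q\le D(D+1)\vartheta(q).
\]
The function $\vartheta$ is increasing and convex. Hence $\mu_0(D)=D(D+1)\,\vartheta(D(D+1))$ is convex on $[1,2]$, where it bounds both $\mu$ and $\sigma$. We need four values:
\[
\mu_0(1)<0.077,\qquad\mu_0(3/2)<0.172,\qquad\mu_0(2)=6\vartheta(6)<0.377,\qquad\vartheta(9/2)<0.051 .
\]
Since $K\le t^2$, we have $(1-t)/(t+t^2)\le\sigma<0.377$. This forces $t>0.62$, and then $g>D+0.85$ by \eqref{gT}. There are three cases.

1) $g\ge4$. Then $\mu\le0.051D(D+1)\le0.051g^2$, and (III) applies.

2) $g<4$ and $D\ge3/2$. Then $D<4$, and (I) applies if $\mu\le D/2-0.575$. On $[3/2,2]$ we have $\mu\le\mu_0(D)$, and on $[2,4]$ we have $\mu\le0.063D(D+1)$. Both bounds are convex, so it suffices to check the endpoints:
\[
0.172<0.175,\qquad0.377<0.425,\qquad0.378<0.425,\qquad1.26<1.425 .
\]

3) $1\le D\le3/2$. By \eqref{gT}, $1+D-g=\sigma^2(t+K)^2/(1+K)\le2\mu_0(D)^2$. So (II) applies if
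\[
1+D-2\mu_0(D)^2\ge\max\big\{1.6+4.8\mu_0(D),\ \tfrac{11}6(1+\mu_0(D))\big\}.
\]
The left side is concave and the right side is convex. At $D=1$, the left side exceeds $1.988$ and the right side is below $1.975$. At $D=3/2$, the left side exceeds $2.440$ and the right side is below $2.426$. This completes the proof.\eop

\subsection{Analysis of Some Special Cases}

1) \emph{Arbitrary powers.} Condition \eqref{cond} was used only in Step 3, to apply Lemma \ref{lemKey}(b). Part (a) gives a portion of the region without it.

\begin{corollary}\label{corAll}
Let $(R_c,R_1)\in\CG$. Then $(R_c,R_1)\in\Rin$ in each of the following cases:
\begin{itemize}
\item[(i)] $R_1>\frac12\log3$, with no condition on the powers;
\item[(ii)] $R_c=0$ (the helper problem), and $P_1\ge3N$ or $P_1P_2\ge6N^2$.
\end{itemize}
\end{corollary}

\textbf{Proof:} Repeat the proof of Theorem \ref{thmMain} with $t_1=t_0$. We only need to show that, on $[t_0,1]$, the inequality $g\ge1+\gamma$ implies hypothesis (a). In case (i) this follows from $\gamma>2$.

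In case (ii) we may take $p=P_1$. Indeed, the third inequality in \eqref{O1} then follows from the second, and the other conditions only weaken as $p$ grows. Thus $p_t\ge P_1$. Let $g\ge1+\gamma$. Then $D\ge\gamma$, so $p_t\le\gamma+1$, and $P_1\ge3$ gives $\gamma\ge2$. If instead $P_1P_2\ge6$, then $g(g-1)\ge\gamma g\ge Dp_t\ge6$. Either way (a) holds.\eop

2) \emph{Strong interference.} In this limit, \cite[Corollary 1]{ZKLV09} gives the region at asymptotically high SNR. Theorem \ref{thmMain} gives it at finite SNR.

\begin{corollary}\label{corStrong}
Let $N=1$ and assume \eqref{cond}. As $Q\to\infty$, the region $\CG$ converges in Hausdorff distance to the union over $t\in[0,1]$ of the sets of non-negative pairs satisfying
\begin{equation}\label{strong}
R_1\le\frac12\log\Big(1+\frac{P_1P_2}{P_2+t^2}\Big),\qquad R_c+R_1\le\frac12\log\frac{(P_2+t)^2}{P_2+t^2}.
\end{equation}
\end{corollary}

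\textbf{Proof:} We show that $\Rin$ has this limit for every $P_1$ and every $P_2\ge1$. For any parameters,
\[
\sqrt\Lambda\,|m|\le\sqrt\Lambda\,|m|\,(|\alpha|+|1-\alpha|)\le\sqrt{P_2}+\sqrt K ,
\]
and $B(p)/m^2\to1$ uniformly. With $K=t^2/P_2$, \eqref{inner} therefore implies \eqref{strong} up to a uniform $o(1)$. Values $t>1$ are dominated by $t=1$. Conversely, take $y=c=0$, $p=P_1$ and $\alpha=P_2/(P_2+t)$. Then $x\ge1$, and by \eqref{ident} the constraints \eqref{inner} reduce to \eqref{strong} in the limit, uniformly in $t$.\eop

3) \emph{Small $P_1P_2$.} Power control is known to improve lattice strategies for the helper problem at low SNR \cite{PZEK11}. The same idea shows that a condition on $P_1P_2$ is needed in Theorem \ref{thmMain}, however large $P_2$ is.

\begin{proposition}
Let $0<\beta<1/2$. There are $P_1,P_2,Q$ with $P_2\ge N$ and $P_1P_2=\beta N^2$ for which $\CG\ne\Rin$.
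\end{proposition}

\textbf{Proof:} Let $P_1=\beta/P_2$. During a fraction $\kappa$ of the time, use the scheme from the proof of Corollary \ref{corStrong}, with parameter $t$ and uninformed power $P_1/\kappa$. During the remaining time, let the informed encoder alone send common information by DPC. Letting $Q\to\infty$ and then expanding for large $P_2$, we obtain
\begin{align*}
2R_1&=\frac\beta{P_2}-\frac\beta{P_2^2}\Big(t^2+\frac\beta{2\kappa}\Big)+O(P_2^{-3}),\\
2(R_c+R_1)&=\log(1+P_2)-\frac{\kappa(1-t)^2}{P_2}+O(P_2^{-2}).
\end{align*}
The choice $(\kappa,t)=(1,\frac12)$ gives the two bounds in \eqref{strong} at $t=\frac12$. Now take $t=\frac12-\epsilon$ and $\kappa=(1+2\epsilon)^{-2}-\epsilon^2$. For small $\epsilon>0$, we have $\kappa(1-t)^2<\frac14$ and
\[
t^2+\frac\beta{2\kappa}=\frac14+\frac\beta2-(1-2\beta)\epsilon+O(\epsilon^2)<\frac14+\frac\beta2 .
\]
For large $P_2$, this pair violates both bounds in \eqref{strong} at $t=\frac12$. The first bound decreases in $t$ on $[0,1]$ and the second increases. So the pair lies outside the closed limit set of $\Rin$, and $\CG\ne\Rin$ for all large $Q$.\eop

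When \eqref{cond} fails, as it does in the three examples plotted in \cite{ZKLV09}, the full capacity region remains open.

\end{document}
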